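\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newcommand*{\nrm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CS}{\mathcal{S}}

\begin{document}

\title{A short and self-contained proof of convergence for the recursive $k$-medians algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recursive $k$-medians algorithm clusters a stream of data by moving one center at a time. Cardot, C\'enac and Monnez deduced its almost sure convergence to the set of stationary points of the loss from a general theorem on stochastic gradient processes with random matrix steps. A direct proof is given here. It uses the arithmetic-geometric mean inequality, one supermartingale, and the first time at which the gradient is small. No control of the accumulated noise and no modulus of continuity of the gradient are needed. Limit points with coinciding centers, where the gradient could be discontinuous, are handled by the same inequality that gives the decrease of the loss.
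\end{abstract}

\section{Introduction}

Sequential clustering algorithms are attractive for large samples because each observation is read only once. The $k$-medians algorithm of \citet{CCM} is a robust method of this kind: the center nearest to the new observation takes a step of prescribed length in its direction. Their Theorem~1 states that, almost surely, the loss converges, its gradient tends to zero and the centers approach the set of stationary points. The proof, which is the only one we know of, checks the conditions of a general theorem of \citet{Monnez}, and the convergence argument itself is contained in that theorem.

\medskip

A direct proof has to face the singularity of the gradient at configurations where two centers coincide. This difficulty is familiar for the sequential $k$-means. There, \citet{Pages} applies the G-lemma of \citet{FP} to the lower semicontinuous envelope of the squared norm of the gradient, and obtains convergence to stationary points on the event that the centers stay apart (see \citealp[Section 2.3]{Patra}). \citet{DMS} allow very general steps by extending the method of \citet{BT}, and assume that stationary points do not accumulate at degenerate configurations. For the deterministic Lloyd algorithm, \citet{EJR} exclude degenerate limits when the density is positive on a bounded convex domain.

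\medskip

Our proof rests on two remarks. First, the increments are bounded by the steps, so the path cannot travel far before it meets a small gradient. This is a one-line variant of classical estimates for gradient methods (see \citealp{AIS,BT}), and it takes the place of the theorem of Monnez or of the G-lemma. Second, the quadratic upper bound on the cost of moving a center can be used twice. Applied to the move made by the algorithm, it gives the decrease of the loss. Applied to a move of one center onto another, it shows that the gradient is continuous at any limit of points along which it tends to zero. The other ingredients are not new. The bound on the norm is the one behind the algorithm of \citet{Weiszfeld}, the idea of freezing the clusters and the confinement of the centers to a ball come from \citet{CCM}, and the stopping argument is that of \citet{RS}. These are all proved again below, so that we rely only on basic integration theory and on the convergence of nonnegative supermartingales.

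\medskip

Section~2 recalls the algorithm. Section~3 states the theorem and discusses its hypotheses, including the meaning of a constant in the original statement. The whole proof is in the Appendix.

\section{The recursive $k$-medians algorithm}

\subsection{Setting and notation}\label{sec:setting}

Let $\nrm{\cdot}$ be a Euclidean norm on $\Rset^d$, for instance $\nrm{z}^2=d^{-1}\sum_j z_j^2$, with inner product $\langle\cdot,\cdot\rangle$. We write $u(v)=v/\nrm{v}$ for $v\neq0$, and $u(0)=0$. For $x=(x^1,\ldots,x^k)\in\Rset^{dk}$, we set $\nrm{x}^2=\sum_r\nrm{x^r}^2$.

Let $Z$ be an absolutely continuous random vector in $\Rset^d$. The $k$-medians loss
\[
g(x)=\E\Big[\min_{1\le r\le k}\nrm{x^r-Z}\Big]
\]
is taken to be real valued, which means that $\E\nrm{Z}<\infty$. Let $I_r(z;x)$ equal $1$ if $\nrm{x^r-z}=\min_s\nrm{x^s-z}$, and $0$ otherwise. As in \citet{CCM}, the vector $\nabla g(x)$ is defined at every $x\in\Rset^{dk}$ by its components
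\[
\nabla_rg(x)=\E\big[I_r(Z;x)\,u(x^r-Z)\big],\qquad r=1,\ldots,k.
\]

We call $x$ \emph{regular} if $\sum_rI_r(Z;x)=1$ almost surely. Since $Z$ charges no hyperplane, all points of
\[
\CD=\{x:\ x^r\neq x^s\mbox{ whenever }r\neq s\}
\]
are regular. If $x$ is regular then, almost surely, $Z$ differs from every $x^r$ and the index of the center $y^r$ nearest to $Z$ is constant for $y$ near $x$. As $y\mapsto\min_r\nrm{y^r-Z}$ is $1$-Lipschitz and $\nrm{u}\le1$, dominated convergence shows that \emph{at a regular point, $g$ is differentiable with gradient $\nabla g$, and $\nabla g$ is continuous}. We put
\[
\CS=\{x:\ x\mbox{ is regular and }\nabla g(x)=0\}.
\]
The points of $\CS$ are stationary, whether this word refers to the zeros of $\nabla g$ or to the points where $g$ has a vanishing differential.

\subsection{The stochastic gradient iteration}

Let $Z_1,Z_2,\ldots$ be independent copies of $Z$, independent of the starting point $X_1\in\Rset^{dk}$, and let $\CF_n=\sigma(X_1,Z_1,\ldots,Z_{n-1})$. Given $\CF_n$-measurable steps $a_n^r$, the algorithm is
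\begin{equation}\label{algo}
X_{n+1}^r=X_n^r-a_n^r\,I_r(Z_n;X_n)\,u(X_n^r-Z_n),\qquad r=1,\ldots,k.
\end{equation}

\section{Almost sure convergence}

\subsection{The convergence theorem}

Let $K\in(0,\infty]$ be such that $\nrm{Z}\le K$ almost surely. We keep the labels of \citet{CCM} for the hypotheses.
\begin{itemize}
\item[(H1)] a) The law of $Z$ is absolutely continuous.\\
b) $K<\infty$.\\
c) For some constant $C$, $\E\big[\nrm{Z-z}^{-1}\big]<C$ for all $z\in\Rset^d$ with $\nrm{z}\le K+1$.
\item[(H2)] Almost surely,\\
a) $a_n^r>0$ for all $n$ and $r$;\\
b) $\sup_{n,r}a_n^r<\min\big(\frac12,\frac1{8C}\big)$;\\
c) $\sum_n\max_ra_n^r=\infty$;\\
d) $\sup_n\big(\max_ra_n^r/\min_ra_n^r\big)<\infty$.
\item[(H3)] $\sum_{n,r}(a_n^r)^2<\infty$ almost surely.
\item[(H3')] $\sum_{n,r}\E\big[(a_n^r)^2I_r(Z_n;X_n)\big]<\infty$.
\end{itemize}

\begin{thm}\label{main}
Let $X_1$ be absolutely continuous, with $\max_r\nrm{X_1^r}\le K$. Suppose that (H1a,c), (H2a,b) and one of (H3), (H3') hold.
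\begin{itemize}
\item[(i)] Almost surely, $g(X_n)$ has a finite limit and
\[
\sum_{n\ge1}\sum_{r=1}^ka_n^r\nrm{\nabla_rg(X_n)}^2<\infty.
\]
\item[(ii)] If (H1b) and (H2c,d) hold as well, then $\nabla g(X_n)\to0$ and $\operatorname{dist}(X_n,\CS)\to0$ almost surely.
\end{itemize}
\end{thm}

This is Theorem~1 of \citet{CCM}, with the additional information that the stationary points approached are regular.

\subsection{Remarks on the hypotheses}

The remarks of this subsection are not used in the proof. Two hypotheses are stronger than necessary. Absolute continuity of $X_1$ only serves to ensure that $X_1\in\CD$, so any $k$ distinct starting centers will do. In (H2b), any constant bound on the steps is enough.

The hypotheses do not make $\nabla g$ continuous everywhere. Take $k=2$, $Z$ uniform on the unit disc and $e$ a unit vector. As $\delta\downarrow0$, $\nabla_1g(\delta e,-\delta e)$ tends to $-e/\pi$, which depends on $e$. The continuity invoked in Step~3 of the original proof therefore holds on $\CD$, but may fail outside it. The complement of $\CD$ is Lebesgue negligible, but this does not prevent the iterates from approaching it. Step~4 below deals with this possibility.

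Finally, \citet{CCM} introduce $K$ in (H1b), whereas their first assertion involves $K$ without listing (H1b). We keep the meaning of $K$ as a bound on $\nrm{Z}$ and allow $K=\infty$, so that (i) covers unbounded data too. One cannot instead read $K$ as a number unrelated to $Z$, because (i) would then be false, as the following example shows.

Take $k=1$, $d=2$, $K=C=1$, steps $a_n=n^{-2/3}/10$, and $X_1$ uniform on the unit disc. Let $Z=p+R\Theta$, where $\nrm{p}=5$, $\Theta$ is uniform on the unit circle, and $R$ is independent of $\Theta$ with $\PP(R\le t)=t^{1/4}$ on $[0,1]$. Then (H1a,c), (H2a,b) and (H3) hold. Let $w=x-p\neq0$. Since $\langle u(v)+u(v'),v+v'\rangle\ge0$ for all $v,v'$, pairing $\Theta$ with $-\Theta$ shows that $\E[\langle u(w-R\Theta),u(w)\rangle\mid R]$ is nonnegative. It is at least $1/3$ when $R\le\nrm{w}/2$, so that $\nrm{\nabla g(x)}\ge\frac13\PP(R\le\nrm{x-p}/2)$. As $\nrm{X_{n+1}-X_n}=a_n$, one of $X_n$, $X_{n+1}$ is at distance at least $a_n/2$ from $p$. Hence
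\[
a_n\nrm{\nabla g(X_n)}^2+a_{n+1}\nrm{\nabla g(X_{n+1})}^2\ \ge\ \frac{a_{n+1}\sqrt{a_n}}{18}.
\]
The right-hand side is of order $1/n$, and the series in (i) diverges.

\section*{Appendix: Proof of Theorem~\ref{main}}

\noindent\textbf{Step 1: a quadratic upper bound}

\smallskip
The bound in (H1c) extends to all $z\in\Rset^d$, because projecting $z$ on the ball of radius $K$ does not increase $\nrm{Z-z}$. It forces $d\ge2$: for $d=1$, by Tonelli's theorem, $z\mapsto\E[\nrm{Z-z}^{-1}]$ has an infinite integral over any bounded interval charged by $Z$.

For $v,h\in\Rset^d$ with $v\neq0$, the arithmetic-geometric mean inequality gives
\[
\nrm{v+h}\le\frac{\nrm{v+h}^2+\nrm{v}^2}{2\nrm{v}}=\nrm{v}+\langle u(v),h\rangle+\frac{\nrm{h}^2}{2\nrm{v}}.
\]
Take $v=x^r-Z$, multiply by $I_r(Z;x)$ and integrate:
\begin{equation}\label{key}
\E\Big[I_r(Z;x)\big(\nrm{x^r+h-Z}-\nrm{x^r-Z}\big)\Big]\le\langle\nabla_rg(x),h\rangle+\frac C2\nrm{h}^2 .
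\end{equation}
For $x\in\CD$ and any $y$, we have $g(y)\le\sum_r\E[I_r(Z;x)\nrm{y^r-Z}]$, with equality when $y=x$. Summing (\ref{key}) over $r$, with $h=y^r-x^r$, we get
\begin{equation}\label{descent}
g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac C2\nrm{y-x}^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2: proof of (i)}

\smallskip
Almost surely, $X_n\in\CD$ for all $n$. This holds for $n=1$. If $X_n\in\CD$, then almost surely a single center $X_n^r$ moves. It can land on another center $X_n^s$ only if $Z_n$ lies on the line through $X_n^r$ and $X_n^s$, which has probability zero given $\CF_n$ since $d\ge2$.

Set
\[
\gamma_n=\sum_ra_n^r\nrm{\nabla_rg(X_n)}^2,\qquad b_n=\frac C2\sum_r(a_n^r)^2\,\E[I_r(Z_n;X_n)\mid\CF_n].
\]
The sum $\sum_nb_n$ is almost surely finite, by comparison under (H3), and because its expectation is finite under (H3'). By (\ref{algo}) and (\ref{descent}),
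\[
\E[g(X_{n+1})\mid\CF_n]\le g(X_n)-\gamma_n+b_n .
\]
Thus, conditionally on $X_1$, $M_n=g(X_n)+\sum_{i<n}(\gamma_i-b_i)$ is a supermartingale; it is integrable because the steps are bounded. Stopped at $\tau_\ell=\inf\{n:b_1+\cdots+b_n>\ell\}$, it is bounded below by $-\ell$, and so converges almost surely. Since almost surely $\tau_\ell=\infty$ for some integer $\ell$, $M_n$ has a finite limit, and so does $g(X_n)+\sum_{i<n}\gamma_i$. As $g\ge0$ and $\gamma_i\ge0$, we obtain $\sum_i\gamma_i<\infty$, and then the convergence of $g(X_n)$.

\medskip
\noindent\textbf{Step 3: every late iterate is close to one with a small gradient}

\smallskip
Assume the hypotheses of (ii), and fix a trajectory outside the exceptional null sets. The point $X_{n+1}^r$ lies either on the segment $[X_n^r,Z_n]$ or within distance $a_n^r$ of $Z_n$. By induction, $\nrm{X_n^r}\le K+1$.

Let $a_n=\max_ra_n^r$, so that $\nrm{X_{n+1}-X_n}\le a_n$. By (i) and (H2d), there are positive numbers $\varepsilon_n\to0$ such that
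\[
\sum_{i\ge n}a_i\nrm{\nabla g(X_i)}^2\le\varepsilon_n^3 .
\]
Since $\sum_ia_i=\infty$, there is a first index $m\ge n$ with $\nrm{\nabla g(X_m)}\le\varepsilon_n$, and
\[
\nrm{X_m-X_n}\le\sum_{n\le i<m}a_i\le\varepsilon_n^{-2}\sum_{n\le i<m}a_i\nrm{\nabla g(X_i)}^2\le\varepsilon_n .
\]
Consequently, every cluster point $x$ of $(X_n)$ is the limit of a sequence $y_n\in\CD$ with $\nabla g(y_n)\to0$.

\medskip
\noindent\textbf{Step 4: proof of (ii)}

\smallskip
We show that such a point $x$ is regular. Here $x$ and $(y_n)$ are fixed, and probabilities refer to $Z$ alone. Let $J$ be the set of indices $r$ such that $x^r=x^s$ for some $s\neq r$. For such a pair, put $h_n=y_n^s-y_n^r$, which is nonzero and tends to $0$, and
\[
Q_n=\frac{\nrm{y_n^s-Z}-\nrm{y_n^r-Z}}{\nrm{h_n}}=\frac{\langle u(h_n),\,y_n^s+y_n^r-2Z\rangle}{\nrm{y_n^s-Z}+\nrm{y_n^r-Z}} .
\]
The variable $I_r(Z;y_n)Q_n$ is nonnegative by definition of $I_r$, and (\ref{key}), applied at $y_n$ with $h=h_n$, gives
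\[
\E[I_r(Z;y_n)Q_n]\le\nrm{\nabla_rg(y_n)}+\frac C2\nrm{h_n}\longrightarrow0 .
\]
Along a subsequence, $I_r(Z;y_n)Q_n\to0$ almost surely and $u(h_n)$ tends to a unit vector $e$. By (H1a), almost surely, $Q_n\to\langle e,u(x^r-Z)\rangle\neq0$. Hence, almost surely, $I_r(Z;y_n)=0$ for all large $n$ in the subsequence.

Extract such a subsequence for each $r\in J$ in turn. Almost surely, some index $t\notin J$ then satisfies $I_t(Z;y_n)=1$ infinitely often, so that $I_t(Z;x)=1$. No other index is tied with $t$, because $x^t$ differs from all the other components of $x$, and $Z$ almost surely avoids the bisecting hyperplanes of distinct components. Thus $x$ is regular.

By Section~\ref{sec:setting}, $\nabla g$ is continuous at $x$, so $\nabla g(x)=\lim\nabla g(y_n)=0$. Every cluster point of the bounded sequence $(X_n)$ therefore belongs to $\CS$ and is a continuity point of $\nabla g$. It follows that $\operatorname{dist}(X_n,\CS)\to0$ and $\nabla g(X_n)\to0$. \qed

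\end{document}
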